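# The Exact Measurement Threshold of Augmented $l_1$ Minimization with Weibull Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** - We study the uniform recovery of $k$-sparse vectors in $\mathbb R^n$ by minimizing $\|\mathbf x\|_1+\frac1{2\alpha}\|\mathbf x\|_2^2$ when the measurement matrix has independent symmetric Weibull entries with exponent $r>0$. Assume that $n/k\to\infty$, and that either $k\to\infty$, or $k$ is fixed and $r<1$. For every fixed bound on $\|\mathbf x\|_\infty/\alpha$, we find the necessary and sufficient number of measurements up to a factor $1+o(1)$. Above this number the recovery is stable and robust. For $r<1$ and $k\ll\ln^{2/r-2}(n/k)$, the threshold is an explicit multiple of $\sqrt k\ln^{1/r}(n/k)$. One variational formula covers this range, the Gaussian range, and the transition between them.

**Index Terms** - Compressed sensing, augmented $l_1$ model, robust null space property, Weibull random variable, phase transition

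## 1. Introduction

Compressed sensing asks how few linear measurements determine a sparse signal. Let $\mathbf y=A\mathbf x^0$ with $A\in\mathbb R^{m\times n}$. The linearized Bregman iteration computes the solution of the augmented $l_1$ model

$$\min_{\mathbf x}\ \|\mathbf x\|_1+\frac1{2\alpha}\|\mathbf x\|_2^2\quad\text{subject to}\quad A\mathbf x=\mathbf y.\tag{1.1}$$

For noisy data one solves

$$\min_{\mathbf x}\ \|\mathbf x\|_1+\frac1{2\alpha}\|\mathbf x\|_2^2\quad\text{subject to}\quad \|A\mathbf x-\mathbf y\|_p\le\varepsilon.\tag{1.2}$$

We allow $\alpha=\infty$, which is basis pursuit, and write $\sigma_k(\mathbf x)$ for the $l_1$ distance from $\mathbf x$ to the $k$-sparse vectors. Lai and Yin [12] characterized recovery by (1.1) through a null space property with the factor $1+\|\mathbf x^0\|_\infty/\alpha$.

A Weibull matrix is $A=X/\sqrt m$, where the entries of $X$ are independent copies of a symmetric variable $\xi$ of variance one with

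$$\Pr(|\xi|\ge t)=\exp(-(t/b)^r),\qquad b=\Gamma(1+2/r)^{-1/2}.$$

For $r=\infty$, $\xi$ is a random sign and $b=1$. Building on Foucart [9], Li and Zhang [16] proved that (1.2) is stable when $r\ge1$, $p\in\{1,2\}$, $\alpha\ge8\|\mathbf x^0\|_\infty$ and $m\ge Ck\ln(n/k)$, with $C$ unspecified. For basis pursuit, heavier tails were treated in [15,7,1]. For $r<1$, the result of Abdalla and Kümmerle [1] requires

$$m\ge C\max\{k\ln(en/k),\ \ln^{2/r-1}(en/k)\}.\tag{1.3}$$

For Gaussian matrices, Donoho and Tanner [8] showed that $(2e+o(1))k\ln(n/m)$ measurements suffice for uniform recovery. The transition for a single signal is universal in proportional dimensions [3,18].

In this paper we determine the uniform threshold for Weibull matrices, including the range where it is not universal. Put

$$q=\min(r,1),\qquad L=\ln(n/k),\qquad D_n=\frac{kL}m,\qquad B_n=\frac{b\sqrt k\,L^{1/q}}m.$$

The exponent $r$ is fixed, and limits are taken along a sequence of triples $(k,m,n)$ satisfying

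**(A)** $n/k\to\infty$, and either $k\to\infty$, or $k$ is fixed and $r<1$.

Let $\gamma$ be the standard normal law if $k\to\infty$, and the law of $(\xi_1+\dots+\xi_k)/\sqrt k$ if $k$ is fixed. For a law $\nu$ on $\mathbb R$, let $Q_\nu$ be its quantile function on $(0,1)$ and $H(\nu|\gamma)$ its relative entropy. Let $D,B\ge0$ be finite and not both zero. For fixed $k$ we always take $D=0$, since bounded $B_n$ then forces $D_n\to0$. For $Z\in L^\infty(0,1)$ and $Q\in L^2(0,1)$, define

$$N(Z)=N_{D,B}(Z)=\max_{0\le\theta\le1}\Big(\sqrt{2\theta D}\,\|Z\|_2+(1-\theta)^{1/q}B\|Z\|_\infty\Big),$$

$$\|Q\|_*=\sup_{N(Z)\le1}\langle Q,Z\rangle,\qquad \Psi(D,B)=\inf_{H(\nu|\gamma)\le D}\|Q_\nu\|_*.\tag{1.4}$$

Our main results say that the transition occurs at $\Psi=1+\|\mathbf x^0\|_\infty/\alpha$.

**Theorem 1.1.** Assume (A) and fix $\rho\ge0$. Suppose that $\limsup D_n\le D$, $\limsup B_n\le B$ and $\Psi(D,B)>1+\rho$. For large $n$, the following holds with probability at least $1-2e^{-cm}$. For all $p\in[1,\infty]$, all $\mathbf x^0$ and $\alpha$ with $\|\mathbf x^0\|_\infty/\alpha\le\rho$, and all $\mathbf y$ with $\|A\mathbf x^0-\mathbf y\|_p\le\varepsilon$, every solution $\mathbf x^*$ of (1.2) satisfies

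$$\begin{aligned}\|\mathbf x^*-\mathbf x^0\|_1&\le C\sqrt k\,m^{\frac12-\frac1p}\varepsilon+C\sigma_k(\mathbf x^0),\\ \|\mathbf x^*-\mathbf x^0\|_2&\le Cm^{\frac12-\frac1p}\varepsilon+C\sigma_k(\mathbf x^0)/\sqrt k.\end{aligned}\tag{1.5}$$

The constants $c,C>0$ depend only on $r,\rho,D,B$, and on $k$ if $k$ is fixed.

**Theorem 1.2.** Assume (A) and fix $\rho\ge0$. Suppose that $D_n\to D$, $B_n\to B$ and $\Psi(D,B)<1+\rho$. With probability tending to one, there is a set $T$ with $|T|\le k$ such that, whenever $t>0$ and $t/\alpha\ge\rho$, the vector $\mathbf x^0=t\mathbf 1_T$ does not solve (1.1) with $\mathbf y=A\mathbf x^0$.

Call $m_*$ a *threshold* if, for each fixed $\delta\in(0,1)$, the conclusion of Theorem 1.1 holds for $m\ge(1+\delta)m_*$ and that of Theorem 1.2 holds for $m\le(1-\delta)m_*$.

**Corollary 1.3.** Assume (A), fix $\rho\ge0$, and suppose that $bL^{1/q-1}/\sqrt k\to\beta\in[0,\infty]$.

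(i) If $\beta=\infty$, that is, if $r<1$ and $k=o(L^{2/r-2})$, then a threshold is

$$m_*=\frac{(1+\rho)\,b\,k}{\mathbb E|\xi_1+\dots+\xi_k|}\,\ln^{1/r}(n/k).$$

This equals $(1+\rho)(\ln n)^{1/r}/\Gamma(1+1/r)$ for $k=1$. It is asymptotic to $(1+\rho)b\sqrt{\pi k/2}\,L^{1/r}$ for $k\to\infty$.

(ii) If $\beta=0$, which under (A) is automatic for $r\ge1$, then a threshold is $\Lambda_0kL$, where $\Lambda_0=2(1+\rho)^2/t$ and $t\in(0,1)$ solves $t=(1+\rho)^2(t-1-\ln t)$.

(iii) If $0<\beta<\infty$, then a threshold is $\Lambda_\beta kL$, where $1/\Lambda_\beta=\sup\{D>0:\Psi(D,\beta D)>1+\rho\}$. Moreover, $\Lambda_\beta>\Lambda_0$.

Part (i) lowers the order of (1.3) and also gives the exact constant. In (ii), $\rho=1/8$ gives $\Lambda_0\approx6.33$, and $\rho=0$ gives the constant $2e$ of [8]. Thus the Gaussian value applies exactly when $\beta=0$.

**Remark 1.4.** We do not obtain the exact constant when $k$ is proportional to $n$, or when $k$ is bounded and $r\ge1$. However, for all $1\le k\le n$, (1.5) holds with probability at least $1-2e^{-cm}$ once $m\ge C(k\ln(en/k)+\sqrt k\ln^{1/q}(en/k))$, with constants depending only on $r$ and $\rho$. Up to the values of the constants, this contains both theorems of [16].

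## 2. Robust Null Space Property

In this section we prove Theorem 1.1 and work under its hypotheses. Fix $\omega$ with $1+\rho<\omega<\Psi(D,B)$.

We use symmetrization, the contraction principle and the bounded difference inequality [5]. The last says that if a function of $l$ independent arguments changes by at most one when one argument changes, then each tail at distance $t$ from its mean has probability at most $e^{-2t^2/l}$.

Let $\gamma$ be normal and put $\mathcal Q_d=\{Q_\nu:H(\nu|\gamma)\le d\}$. The entropy $H(\nu|\gamma)$ is a convex function of $Q_\nu$, by McCann's displacement convexity [17]. It is lower semicontinuous, and

$$H(\nu|\gamma)\ge\tfrac12(t-1-\ln t),\qquad t=\|Q_\nu\|_2^2,\tag{2.1}$$

with equality for centered normal laws. Hence $\mathcal Q_d$ is convex and weakly compact in $L^2$, and it does not contain $0$. In both cases of (A), it follows from (1.4) that

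$$0<\Psi<\infty,\qquad\Psi(sD,sB)\le s^{-1/2}\Psi(D,B)\quad(s\ge1).\tag{2.2}$$

Let $\mu_{\mathbf u}$ be the law of $\sum_ju_j\xi_j$. If $k\to\infty$, call $\mathbf u$ *admissible* when $\|\mathbf u\|_2=1$ and $\|\mathbf u\|_\infty\le\kappa$, with $\kappa$ as below. If $k$ is fixed, call $\mathbf u$ admissible when it is $k$-sparse and $\|\mathbf u\|_1=\sqrt k$.

**Lemma 2.1.** There are $\lambda,\kappa>0$, $a>\omega+\lambda D$, and a bounded nondecreasing $Z$ with $Z(1-t)=-Z(t)$ and $N(Z)\le1$, such that

$$\langle Q_\nu,Z\rangle+\lambda H(\nu|\mu_{\mathbf u})\ge a\tag{2.3}$$

for all admissible $\mathbf u$ and all $\nu$ with finite mean.

**Proof.** For $Z$ of this form,

$$\langle Q_\nu,Z\rangle=\int_{1/2}^1\big(Q_\nu(t)-Q_\nu(1-t)\big)Z(t)\,dt.$$

This is nonnegative, and by Fatou's lemma it is lower semicontinuous under weak convergence of $\nu$.

Let $k\to\infty$. The minimax theorem for a bilinear form on two convex sets, one of them compact, gives a bounded $Z$ with $N(Z)\le1$ and $\min_{\mathcal Q_D}\langle Q,Z\rangle>\omega$. The set $\mathcal Q_D$ is invariant under $Q\mapsto-Q(1-\cdot)$, so we may replace $Z$ by $(Z-Z(1-\cdot))/2$. We then take the nondecreasing rearrangement. This preserves $N$ and does not decrease $\langle Q,Z\rangle$ for nondecreasing $Q$.

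The function $d\mapsto\min_{\mathcal Q_d}\langle Q,Z\rangle$ is convex, nonincreasing and lower semicontinuous on $[0,\infty)$. It therefore has an affine minorant $a_0-\lambda d$ with $\lambda>0$ and $a_0-\lambda D>\omega$. Thus

$$\langle Q_\nu,Z\rangle+\lambda H(\nu|\gamma)\ge a_0\quad\text{for all }\nu.\tag{2.4}$$

Fix $a\in(\omega+\lambda D,a_0)$. If no $\kappa$ works, there are pairs $(\nu_l,\mathbf u_l)$ violating (2.3) with $\|\mathbf u_l\|_2=1$ and $\|\mathbf u_l\|_\infty\to0$. By the central limit theorem, $\mu_{\mathbf u_l}\to\gamma$. The entropies are bounded, so the inequality $\nu(F)\le(H(\nu|\mu)+\ln2)/\ln(1/\mu(F))$ shows that $(\nu_l)$ is tight. Relative entropy is jointly lower semicontinuous, so a limit point of $(\nu_l)$ contradicts (2.4).

Let $k$ be fixed. Take $Z(t)=B^{-1}\operatorname{sign}(t-\frac12)$ and $a\in(\omega,\Psi(0,B))$. For admissible $\mathbf u$, changing signs and averaging over permutations of the $k$ coefficients gives

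$$\langle Q_{\mu_{\mathbf u}},Z\rangle=B^{-1}\mathbb E\Big|\sum u_j\xi_j\Big|\ge B^{-1}\int|x|\,d\gamma=\Psi(0,B).$$

Suppose that $(\nu_l,\mathbf u_l)$ violates (2.3) with $\lambda=l$. Along a subsequence, $\mathbf u_l\to\mathbf u$ in $\mathbb R^k$, and $\nu_l\to\mu_{\mathbf u}$ by Pinsker's inequality. Lower semicontinuity gives $\Psi(0,B)\le a$, a contradiction. ∎

Given $Z$, let $\mathbf z$ be a vector with coordinates $Z(U_i)$, where the $U_i$ are uniform on $(0,1)$ and independent of each other and of $X$. The next lemma uses the coordinatewise coupling of Marton and Talagrand [19]. A related Gaussian inequality appears in [2].

**Lemma 2.2.** Let $Z,\lambda,a$ be as in Lemma 2.1 and let $\mathbf u$ be admissible. For every nonempty compact $K\subset\mathbb R^l$,

$$\lambda\ln\mu_{\mathbf u}^{\otimes l}(K)\le\mathbb E\sup_{\mathbf x\in K}\langle\mathbf z,\mathbf x\rangle-la.$$

**Proof.** We may assume that $K$ has positive measure. Let $\pi$ be the product measure conditioned on $K$. Generate $\mathbf Y\sim\pi$ by setting $Y_i=Q_{\pi_i}(U_i)$, where $\pi_i$ is the conditional law of the $i$th coordinate given $Y_1,\dots,Y_{i-1}$. By (2.3) and the chain rule,

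$$\mathbb E\langle\mathbf z,\mathbf Y\rangle=\sum_i\mathbb E\langle Q_{\pi_i},Z\rangle\ge la-\lambda H(\pi|\mu_{\mathbf u}^{\otimes l})=la+\lambda\ln\mu_{\mathbf u}^{\otimes l}(K).$$

Since $\mathbf Y\in K$ almost surely, the claim follows. ∎

Put $V_t=\{\mathbf h\in\mathbb R^n:\|\mathbf h\|_1\le t\sqrt k,\ \|\mathbf h\|_2\le1\}$. The norm $N$ arises because a large deviation of a Weibull sum is shared between a Gaussian part and one large summand. This phenomenon goes back to Nagaev; see [6].

**Lemma 2.3.** For every fixed nonzero $Z\in L^\infty$ and $t>0$,

$$\mathbb E\Big(\sup_{\mathbf h\in V_t}\langle\mathbf z,X\mathbf h\rangle-tN(Z)m\Big)_+=o(m).$$

**Proof.** Each coordinate of $X^{\mathsf T}\mathbf z$ is distributed as $S=\sum_{i\le m}\eta_i$, where $\eta_i=z_i\xi_i$. Put $s=\|Z\|_2$ and $M=b\|Z\|_\infty$. The $\eta_i$ are independent and symmetric, have variance $s^2$, and satisfy $\Pr(|\eta_i|>x)\le e^{1-(x/M)^q}$. Let $\ell=(m/L)^{1/4}=(k/D_n)^{1/4}$, which tends to infinity. Put

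$$S_1=\sum_i\eta_i1_{\{|\eta_i|\le\ell\}},\qquad S_2=\sum_i(|\eta_i|/M)^q1_{\{|\eta_i|>\ell\}},\qquad G=\frac{(S_1)_+^2}{2ms^2}.$$

Since $q\le1$, we have $S\le s\sqrt{2mG}+MS_2^{1/q}$.

Fix $\theta,\theta'\ge0$ and $\chi\in(0,1)$, and let $v=s^{-1}\sqrt{2\theta L/m}$. Then $v\ell\to0$, and

$$\mathbb E\big[e^{\chi(|\eta_1|/M)^q};|\eta_1|>\ell\big]\le Ce^{-c\ell^q}=o(L/m).$$

Taylor expansion of the truncated part gives $\mathbb Ee^{vS_1+\chi S_2}\le(1+(\theta+o(1))L/m)^m$. As $G\ge\theta L$ implies $vS_1\ge2\theta L$,

$$\Pr(G\ge\theta L,\ S_2\ge\theta'L)\le e^{-(\theta+\chi\theta'-o(1))L}.$$

Let $1/\delta$ be a positive integer. If $G+S_2>(1+3\delta)L$, the last event occurs for some $\theta\in\delta\mathbb Z\cap[0,1+2\delta]$ and $\theta'=1+2\delta-\theta$. Take $\chi$ with $\chi(1+2\delta)>1+\delta$. For large $n$, outside an event of probability $e^{-(1+\delta)L}$ we have $G+S_2\le(1+3\delta)L$, and hence

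$$S\le(1+3\delta)^{1/q}N_{D_n,B_n}(Z)\,m/\sqrt k.$$

Fix $\delta'>0$ and put $\tau=(N(Z)+\delta')m/\sqrt k$. For small $\delta$ and large $n$, we obtain $\Pr(|S|>\tau)\le2e^{-(1+\delta)L}$. Choose $j$ with $(1+\delta)(1-1/j)\ge1$. Khintchine's inequality gives $\|S\|_{L^{2j}}\le C\sqrt m$, so $\mathbb E(|S|-\tau)_+^2\le Cme^{-L}$ by Hölder's inequality. Finally,

$$\sup_{\mathbf h\in V_t}\langle\mathbf z,X\mathbf h\rangle\le t\sqrt k\,\tau+\big\|(|X^{\mathsf T}\mathbf z|-\tau)_+\big\|_2 .$$

The last term has mean at most $C\sqrt{nme^{-L}}=C\sqrt{km}=o(m)$. Let $\delta'\to0$. ∎

We now prove the robust null space property with the sharp factor.

**Proposition 2.4.** For large $n$, with probability at least $1-2e^{-cm}$, all $\mathbf h\in\mathbb R^n$ and all sets $T$ of size $k$ satisfy

$$\|\mathbf h\|_2\le C\|\mathbf h\|_1/\sqrt k+C\|X\mathbf h\|_1/m,\tag{2.5}$$

$$\omega\|\mathbf h_T\|_1\le\|\mathbf h_{T^c}\|_1+C\sqrt k\,\|X\mathbf h\|_1/m.\tag{2.6}$$

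**Proof.** For (2.5) we follow the small ball method, as in [15,7]. Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. Symmetrization, contraction, and Lemma 2.3 for random signs give

$$\mathbb E\sup_{\mathbf h\in V_t}\Big|\sum_i\big(\varphi((X\mathbf h)_i)-\mathbb E\varphi((X\mathbf h)_i)\big)\Big|\le(4tN(1)+o(1))m.\tag{2.7}$$

Put $F(\mathbf x)=\sum_i\min(|x_i|,1)\le\|\mathbf x\|_1$. By the Paley–Zygmund inequality, $\mathbb EF(X\mathbf h)\ge c_0m$ for unit vectors $\mathbf h$. Choose $t_0>0$ with $4t_0N(1)<c_0/2$. By (2.7) and bounded differences in the rows, with probability at least $1-e^{-cm}$ every unit vector in $V_{t_0}$ satisfies $F(X\mathbf h)\ge c_0m/4$. Every other unit vector has $\|\mathbf h\|_1>t_0\sqrt k$. This proves (2.5).

For (2.6), it suffices to prove $\|X\mathbf h\|_1\ge cm$ whenever

$$\|\mathbf h_T\|_1=\sqrt k,\qquad\|\mathbf h_{T^c}\|_1\le\omega\sqrt k.\tag{2.8}$$

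This follows from (2.5) if $\|\mathbf h\|_2$ exceeds a suitable constant $R$. Let $\mathcal H$ be the set of $\mathbf h$ with $\|\mathbf h\|_2\le R$ that satisfy (2.8) for some $T$. We claim that, for a small constant $\delta\in(0,1/4)$ and large $n$,

$$\Pr\Big(\inf_{\mathcal H}F(X\mathbf h)\ge\delta m\Big)\ge\tfrac12.\tag{2.9}$$

Given (2.9), bounded differences show that the infimum has mean at least $\delta m-\sqrt m$, and then that it is at least $\delta m/2$ with probability at least $1-e^{-cm}$. So it remains to prove (2.9).

Take $Z$ from Lemma 2.1 and put $V=RV_{\omega/R}$. Let $\mathcal E$ be the event

$$\sup_{\mathbf h\in V_1}\|X\mathbf h\|_1\le C_1m,\qquad\mathbb E_{\mathbf z}\sup_{\mathbf v\in V}\langle\mathbf z,X\mathbf v\rangle\le(\omega+\delta)m.$$

By (2.7) with $\varphi=|\cdot|$, Lemma 2.3 and Markov's inequality, $\Pr(\mathcal E)\ge3/4$ for large $n$, with $C_1$ independent of $\delta$.

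Suppose that $\mathcal E$ holds and that $F(X\mathbf h)<\delta m$ for some $\mathbf h\in\mathcal H$. Then there is a set $I$ of $m-\lfloor\delta m\rfloor$ rows whose submatrix $X_I$ satisfies $\|X_I\mathbf h\|_1<\delta m$. Round the entries of $\mathbf h_T$ toward zero to multiples of $\delta/\sqrt k$, and call the result $\mathbf u$. Then $\mathbf h_T-\mathbf u\in\delta V_1$ and $\|\mathbf u\|_1\ge(1-\delta)\sqrt k$.

If $k$ is fixed, put $\mathbf u'=\mathbf u$ and $s=\|\mathbf u\|_1/\sqrt k$. If $k\to\infty$, let $\mathbf u'$ keep the entries of $\mathbf u$ of modulus at most $\kappa/2$, and put $s=\|\mathbf u'\|_2$. In the latter case, $\|\mathbf u-\mathbf u'\|_1\le2R^2/\kappa\le\delta\sqrt k$ for large $k$. In both cases $s\ge1-2\delta$ and $\mathbf u'/s$ is admissible. Moreover, $X_I\mathbf u'$ lies in

$$K=\big\{\mathbf w-X_I(\mathbf u-\mathbf u'+\mathbf v):\ \mathbf v\in V,\ \mathbf v_T=0,\ \|\mathbf w\|_1\le(1+C_1)\delta m\big\}.$$

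Now fix a triple $(T,\mathbf u,I)$ that can arise in this way. The set $K$ depends only on the columns outside the support of $\mathbf u'$, so it is independent of $X_I\mathbf u'$. The coordinates of $\mathbf z$ are centered. Hence translations do not change $\mathbb E_{\mathbf z}\sup\langle\mathbf z,\cdot\rangle$, and deleting rows does not increase it. On $\mathcal E$ we therefore have

$$\mathbb E_{\mathbf z}\sup_{\mathbf x\in K}\langle\mathbf z_I,\mathbf x\rangle\le(\omega+C_2\delta)m,\qquad C_2=1+(1+C_1)\|Z\|_\infty.$$

Condition on any $K$ satisfying this bound and apply Lemma 2.2 to $K/s$. With $g=(a-\omega)/\lambda-D>0$ and $\delta$ small, we get

$$\Pr(\mathcal E,\ X_I\mathbf u'\in K)\le\exp\Big[\frac m\lambda\Big(\frac{\omega+C_2\delta}{1-2\delta}-(1-\delta)a\Big)\Big]\le e^{-(D+g/2)m}.$$

Since $k=o(m)$, the number of triples is at most

$$\binom nk\big(2e(1+1/\delta)\big)^k(e/\delta)^{\delta m}\le\exp\big[(D+\delta\ln(e/\delta)+o(1))m\big].$$

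If also $\delta\ln(e/\delta)<g/4$, the union bound proves (2.9). ∎

**Proof of Theorem 1.1.** Let $\mathbf h=\mathbf x^*-\mathbf x^0$, and let $T$ index the $k$ largest entries of $\mathbf x^0$ in modulus. Put $\phi(x)=|x|+x^2/(2\alpha)$. If $|x|/\alpha\le\rho$, then $\phi(x+h)-\phi(x)$ is at least $-(1+\rho)|h|$, and also at least $|h|-(2+\rho/2)|x|$. Use the first bound on $T$ and the second on $T^c$. Since $\mathbf x^0$ is feasible,

$$\|\mathbf h_{T^c}\|_1\le(1+\rho)\|\mathbf h_T\|_1+(2+\rho/2)\sigma_k(\mathbf x^0).$$

Together with (2.6) and $\omega>1+\rho$, this gives $\|\mathbf h\|_1\le C\sigma_k(\mathbf x^0)+C\sqrt k\|X\mathbf h\|_1/m$. By Hölder's inequality, $\|X\mathbf h\|_1/m\le2m^{1/2-1/p}\varepsilon$. This proves the first bound in (1.5), and (2.5) gives the second. ∎

**Proof of Remark 1.4.** With $\gamma$ normal, use (2.2) to fix $D=B>0$ such that $\Psi(D,B)>1+\rho$. The constants in Proposition 2.4 do not depend on the sequence. Hence there is an integer $k_0$ such that the proposition holds whenever $k\ge k_0$, $n/k\ge k_0$, $D_n\le D$ and $B_n\le B$. Apply it to $(k_0k,m,k_0^2n)$, and repeat the last proof with all vectors extended by zeros. ∎

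## 3. Failure of the Null Space Property

In this section we work under the hypotheses of Theorem 1.2. Fix $\Psi(D,B)<\omega<\omega'<1+\rho$, and denote the columns of $X$ by $X_j$. We find a small sum of columns in the first half of $X$ and represent it cheaply by the second half.

For $\mathbf y\in\mathbb R^m$, let $Q_{\mathbf y}$ be the quantile function of the empirical law of its coordinates. We use the bounds $\|Q\|_*\le C\|Q\|_2$ and $\|Q_{\mathbf y}-Q_{\mathbf y'}\|_2\le\|\mathbf y-\mathbf y'\|_2/\sqrt m$. We also use that weak convergence of laws, together with convergence of second moments, implies $L^2$ convergence of the quantile functions.

**Lemma 3.1.** With probability tending to one, there is $T\subset\{1,\dots,\lfloor n/2\rfloor\}$ with $(1-o(1))k\le|T|\le k$ such that $\mathbf y=X\mathbf 1_T/\sqrt k$ satisfies $\|Q_{\mathbf y}\|_*\le\omega$ and, if $D>0$, also $\|\mathbf y\|_\infty=o(\sqrt k)$. The $o(\cdot)$ terms are deterministic.

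**Proof.** If $D=0$, take $T=\{1,\dots,k\}$. The coordinates of $\mathbf y$ are independent, have bounded fourth moments, and their common law tends to $\gamma$. So $\|Q_{\mathbf y}\|_*\to\Psi(0,B)$ in probability.

Let $D>0$, so that $k\to\infty$. We combine a moment bound with concentration, in the spirit of Frieze [10].

*Step 1: a tilted law.* There is a continuous, compactly supported probability density $w$ with respect to $\gamma$ such that $\int w\ln w\,d\gamma<D$ and $\|Q_{w\gamma}\|_*<\omega$. Indeed, take a near minimizer in (1.4) and mix in a little of $\gamma$ to make the entropy bound strict. Then truncate the density in height and support, approximate it boundedly by continuous functions, and normalize. Entropies and second moments converge in these approximations by dominated convergence.

Fix $\omega_1\in(\|Q_{w\gamma}\|_*,\omega)$. Differentiating at $s=0$, we find $s\in(0,1)$ and $d<D$ with $\int w^{1+s}d\gamma<1+sd$. On $\mathbb R^k$ define

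$$f(\mathbf x)=c_k^{-1}\,w\Big(k^{-1/2}\sum_lx_l\Big)1_{\{\|\mathbf x\|_2^2\le2k\}},$$

where $c_k$ makes $\mathbb Ef(\xi_1,\dots,\xi_k)=1$. By the central limit theorem and the law of large numbers, $c_k\to1$, and for large $k$ we have $f\le C_0$ and $\mathbb Ef^{1+s}\le1+sd$.

Let $f_U$ be the conditional expectation of $f$ given the coordinates in $U$. Latała and Oleszkiewicz [14, Lemma 5] proved that a nonnegative function $g$ of two independent variables satisfies

$$\mathbb E(\mathbb E_1g)^{1+s}+\mathbb E(\mathbb E_2g)^{1+s}\le\mathbb Eg^{1+s}+(\mathbb Eg)^{1+s},$$

where $\mathbb E_i$ averages over the $i$th variable. Apply this to $f_{\{1,\dots,j+2\}}$, conditionally on the first $j$ coordinates. Since $f$ is symmetric, $\mathbb Ef_U^{1+s}$ is a convex function of $|U|$. Therefore

$$\mathbb Ef_U^{1+s}\le1+sd|U|/k.\tag{3.1}$$

For an $m\times k$ matrix $Y$, let $W(Y)$ and $W_U(Y)$ be the products of $f$ and of $f_U$ over its rows. Call $Y$ *good* if

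$$W(Y)>0,\qquad\|Y\|_{\rm op}\le C_3\sqrt m,\qquad\|Q_{Y\mathbf 1/\sqrt k}\|_*\le\omega_1.$$

Tilt the law of a matrix with independent entries $\xi$ by the density $W$. Under this law, $Y$ is good with probability at least $1/2$, for suitable $C_3$ and large $n$. Indeed, the first condition holds almost surely. The third has probability tending to one, because the coordinates of $Y\mathbf 1/\sqrt k$ are independent and uniformly bounded, with law tending to $w\gamma$. For the second, rejection sampling realizes $Y$, with probability tending to one, as a submatrix of an untilted $\lceil2C_0m\rceil\times k$ matrix. By [13], an $l\times k$ matrix with independent centered entries of bounded fourth moment has expected norm $O(\sqrt l+\sqrt k)$. Markov's inequality then applies.

*Step 2: a moment bound.* In the first half of $X$, take $k$ disjoint blocks of $n_0=\lfloor n/(2k)\rfloor$ columns. Let $J$ range over the choices of one column from each block, and let $X^J$ be the resulting matrix. Put $G=n_0^{-k}\sum_JW(X^J)$.

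Fix $J_0$, and let $G_U$ be the part of $G$ coming from those $J$ that agree with $J_0$ exactly on the blocks in $U$. Then $\mathbb E[G_U|X^{J_0}]\le n_0^{-|U|}W_U(X^{J_0})$. By symmetry, subadditivity and concavity of $x^s$, and (3.1),

$$\begin{aligned}\mathbb EG^{1+s}=\mathbb E\big[W(X^{J_0})G^s\big]&\le\sum_Un_0^{-s|U|}\big(\mathbb Ef_U^{1+s}\big)^m\\&\le\big(1+e^{s(md/k-\ln n_0)}\big)^k=e^{o(k)}.\end{aligned}$$

The last step uses $md/k=(d/D+o(1))L$ and $\ln n_0=L-O(1)$. Let $\mathcal A$ be the event that some $X^J$ is good. Step 1 gives $\mathbb E[G1_{\mathcal A}]\ge1/2$, so $\Pr(\mathcal A)\ge e^{-o(k)}$ by Hölder's inequality.

*Step 3: concentration.* Pass to a compact subset of $\mathcal A$ with at least half its probability. Let $\Delta$ be the least number of blocks that must be changed to enter this subset. Bounded differences give $e^{-o(k)}\le\Pr(\Delta=0)\le e^{-2(\mathbb E\Delta)^2/k}$. Hence $\mathbb E\Delta=o(k)$.

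Thus, with probability tending to one, there is a good $Y$ whose columns outside a set $U$ of size $o(k)$ are columns of $X$ from distinct blocks. Let $T$ index these columns of $X$, so that $\mathbf y=(Y\mathbf 1-Y\mathbf 1_U)/\sqrt k$. The norm bound gives $\|Y\mathbf 1_U\|_2/\sqrt k=o(\sqrt m)$, so $\|Q_{\mathbf y}\|_*\le\omega_1+o(1)$. Finally, $W(Y)>0$ gives $\|\mathbf y\|_\infty\le C+\sqrt{2|U|}=o(\sqrt k)$. ∎

We next bound the probability of half spaces containing a given point. Guédon et al. [11] used such probabilities to find bodies inside random polytopes up to constant factors. Here we need the exact constant.

**Lemma 3.2.** For every $\delta>0$ there are $\kappa,C>0$, independent of $m$, such that all $\mathbf z,\mathbf x\in\mathbb R^m$ with $\|\mathbf x\|_\infty\le\kappa$ satisfy

$$\Pr\big(\langle\mathbf z,X_1\rangle\ge\langle\mathbf z,\mathbf x\rangle\big)\ge\exp\big(-(1+\delta)\|\mathbf x\|_2^2/2-C\big).$$

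**Proof.** Assume $\mathbf z\ne0$. Truncating and rescaling the identity gives a bounded odd $g$ with $\mathbb E\xi g(\xi)=1$ and $\mathbb Eg(\xi)^2\le1+\delta/3$. Tilt the $i$th coordinate by the density $1+x_ig(\xi_i)$. It then has mean $x_i$, variance $1-x_i^2$ and bounded fourth moment. Under the tilted law, $S=\langle\mathbf z,X_1-\mathbf x\rangle$ is centered, so the event $S\ge0$ has probability at least

$$\frac{(\mathbb E|S|)^2}{4\mathbb ES^2}\ge\frac{(\mathbb ES^2)^2}{4\mathbb ES^4}\ge c.$$

For small $\kappa$, the log likelihood ratio has tilted mean at most $(1+\delta/2)\|\mathbf x\|_2^2/2$ and tilted variance at most $C\|\mathbf x\|_2^2$. By Chebyshev's inequality, the original probability of $S\ge0$ is at least $\frac c2\exp(-(1+\delta/2)\|\mathbf x\|_2^2/2-C\|\mathbf x\|_2)$. This implies the claim. ∎

**Lemma 3.3.** There is $c>0$ with the following property for large $n$. If a deterministic $\mathbf y$ satisfies the bounds of Lemma 3.1 and $\mathbf x=\mathbf y/(\omega'\sqrt k)$, then

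$$\Pr\big(\langle\mathbf z,X_1\rangle\ge\langle\mathbf z,\mathbf x\rangle\big)\ge e^{-(1-c)L}\quad\text{for all }\mathbf z\in\mathbb R^m.$$

**Proof.** Fix $\lambda\in(\omega/\omega',1)$ and $\delta>0$ with $(1+\delta)\lambda^2<1$. Take $\kappa$ from Lemma 3.2.

If $B=0$, then $D>0$ and $\|Q_{\mathbf y}\|_*=\|\mathbf y\|_2/\sqrt{2Dm}$. For large $n$ we get $\|\mathbf x\|_2^2\le2\lambda^2L$ and $\|\mathbf x\|_\infty\le\kappa$, so Lemma 3.2 applies.

If $B>0$, then $r<1$ by (A). Order the coordinates so that $\mathbf y$ is nondecreasing, and regard $\mathbf z$ as a step function $Z$ on $(0,1)$. Then $\langle\mathbf z,\mathbf y\rangle\le m\omega N(Z)$. Also, $N\le(1+o(1))N_{D_n,B_n}$ uniformly. Hence, for some $\theta\in[0,1]$,

$$\langle\mathbf z,\mathbf x\rangle\le\lambda\sqrt{2\theta L}\,\|\mathbf z\|_2+\lambda b((1-\theta)L)^{1/r}\|\mathbf z\|_\infty.$$

Normalize $\|\mathbf z\|_\infty=1$, and obtain $\mathbf z'$ by deleting a coordinate of modulus one. If $\|\mathbf z'\|_2\le\sqrt{2L}/\kappa$, put $\mathbf x'=0$. Otherwise put $\mathbf x'=\lambda\sqrt{2\theta L}\,\mathbf z'/\|\mathbf z'\|_2$. In both cases $\|\mathbf x'\|_\infty\le\kappa$ and

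$$\langle\mathbf z,\mathbf x\rangle\le\langle\mathbf z',\mathbf x'\rangle+\tau,\qquad\tau=\lambda b((1-\theta)L)^{1/r}+CL.$$

Apply Lemma 3.2 to $\mathbf z',\mathbf x'$, and use $\Pr(\xi\ge\tau)=\frac12e^{-(\tau/b)^r}$ for the deleted coordinate. By independence, the required probability is at least

$$\exp\big(-(1+\delta)\lambda^2\theta L-\lambda^r(1-\theta)L-O(L^r)\big).$$

Both $(1+\delta)\lambda^2$ and $\lambda^r$ are less than one, so the claim follows. ∎

**Proof of Theorem 1.2.** Choose $T$ and $\mathbf y$ as in Lemma 3.1, using only the first half of $X$, and condition on that half. Put $\mathbf x=\mathbf y/(\omega'\sqrt k)$.

We use the $\varepsilon$-net theorem [4]. For $\pi,\delta\in(0,1/2)$, any number at least $C\pi^{-1}(m\ln(1/\pi)+\ln(1/\delta))$ of independent samples from a law on $\mathbb R^m$ meets every closed half space of measure at least $\pi$, with probability at least $1-\delta$.

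Take $\pi=e^{-(1-c)L}$ and $\delta=e^{-L}$. Since $(D,B)\ne(0,0)$, we have $m\le CkL^{1/q}$. The second half of $X$ has at least $ke^L/2$ columns, which is enough for large $n$. By Lemma 3.3 and the separation theorem, $\mathbf x$ lies in the convex hull of these columns with probability tending to one.

In that case $\mathbf y=X\mathbf v$ with $\mathbf v_T=0$ and $\|\mathbf v\|_1\le\omega'\sqrt k$. Hence $\mathbf h=\mathbf v-\mathbf 1_T/\sqrt k$ belongs to the null space of $A$. The one-sided derivative of the objective of (1.1) at $t\mathbf 1_T$ in the direction $\mathbf h$ is

$$\|\mathbf v\|_1-(1+t/\alpha)\frac{|T|}{\sqrt k}\le\big(\omega'-(1+\rho)(1-o(1))\big)\sqrt k<0.$$

So $t\mathbf 1_T$ is not a minimizer. ∎

**Proof of Corollary 1.3.** Deleting rows preserves the failure of (1.1). It therefore suffices to apply Theorem 1.2 at $m=\lfloor(1-\delta)m_*\rfloor$ and Theorem 1.1 for $m\ge(1+\delta)m_*$. Note that $B_n/D_n\to\beta$. By (2.2), $\Psi$ decreases strictly along each ray from the origin, with limits $\infty$ and $0$. So we only need to locate its crossing of the level $1+\rho$.

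Part (i) follows from $\Psi(0,B)=B^{-1}\int|x|\,d\gamma$.

For (ii), (2.1) gives $\Psi(D,0)=\sqrt{t(D)/(2D)}$, where $t(D)\in(0,1)$ solves $t-1-\ln t=2D$. This equals $1+\rho$ at $D_0=1/\Lambda_0$.

In (iii), the crossing is $1/\Lambda_\beta$ by definition. It remains to prove the strict inequality. Let $\psi(D)$ be the dual norm of $\sqrt{t(D)}\,Q_\gamma$ for the parameters $(D,\beta D)$. The function $\psi$ is continuous and $\Psi(D,\beta D)\le\psi(D)$. The set $\{N_{D_0,\beta D_0}\le1\}$ is weakly compact in $L^2$. Hence $\psi(D_0)$ is attained at a bounded $Z$ with $\|Z\|_2\le(2D_0)^{-1/2}$. Since $Q_\gamma$ is unbounded, the Cauchy–Schwarz inequality is strict, and $\psi(D_0)<1+\rho$. So $\Psi(D,\beta D)<1+\rho$ for some $D<D_0$, which gives $\Lambda_\beta>\Lambda_0$. ∎
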